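# The gain and the shape of a spurious second group in logit and Poisson panels with grouped factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized linear panel with heterogeneous slopes and a single factor structure is fitted with two latent groups. We ask how much likelihood the second group gains and which units it contains. We assume independent outcomes, common regressors, the correct number of factors, nondegenerate loadings, bounded fitted indices, $T\to\infty$ and $N/T\to\infty$. The gain per unit is asymptotically at most $1/\pi$ for Gaussian outcomes, $(\log 2)^2$ for Poisson outcomes and $\log 2$ for binary outcomes. Each constant is approached in explicit designs as the bound on the indices is relaxed. In Poisson and logit panels whose only true factor is a time effect, a gain near the ceiling determines the groups. Up to a small fraction, they are the units with and without an event in a bounded set of periods. We also find the sharp worst-case threshold, a multiple of $T\log T$, above which $N$ makes the information criterion of Ando and Bai prefer two groups to one. The Poisson constant comes from a new sharp inequality for bounded functions of independent Poisson variables.

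**Keywords:** Classification likelihood; Factor analysis; Generalized linear models; Information inequality; Number of groups.

## 1 Introduction

Latent groups are a common way to summarize heterogeneity in longitudinal data (Bonhomme and Manresa (2015)). Ando and Bai (2022) developed this approach for exponential families, with unit-specific slopes and a separate factor structure in each group. They applied it to 48 monthly panels of New York taxis. Their information criterion chose two groups in most months, and the memberships were reshuffled from one month to the next. This suggests a question. If a binary or count panel has only one group, what does maximum likelihood put in the second?

It is known that maximizing over labels splits a homogeneous population (Bryant and Williamson (1978)). For normal data the split is by a hyperplane and gains $1/\pi$ per observation (Hartigan (1978)). For exponential families, hard classification is Bregman clustering (Banerjee et al. (2005)). Liu et al. (2020) and Cytrynbaum (2020) studied estimation in panels with too many groups. Nishi (2025) studied information criteria in linear panels and reported overselection in simulations. To our knowledge, neither the largest gain nor the form of the split has been found for count or binary panels.

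One might expect the Gaussian answer to carry over, since each unit is observed many times. It does not. Group-specific factors can concentrate the difference between the groups on a few periods, where no central limit theorem applies, and this can gain more than $1/\pi$. Three problems have to be solved to make this precise.

First, we need the most that two Poisson models can gain on pure noise, in any dimension. This is a question about how much one bit can reveal about each of many inputs. For uniform bits observed through noise, see Courtade and Kumar (2014) and Javanmard and Woodruff (2026). The closest work is Laarhoven (2014), who computed the information $I(X_1;Y)$ between one of $n$ inputs and the output of particular group testing channels; see also Scarlett and Cevher (2017). In nats, he obtained $(\log2)^2/n$ for the OR channel and $1/(\pi n)$ for majority voting, to first order. The chain rule gives the general bound $(\log 2)/n$. We prove that $(1+o(1))(\log 2)^2/n$ bounds every symmetric binary-output channel with i.i.d. inputs, and we obtain an exact inequality in the Poisson limit.

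Second, identifying the groups requires a description of all near-maximizers. We prove a stability theorem that does not depend on the dimension. Third, each unit has its own slopes and loadings, whose contribution to the likelihood is as large as the effect under study. We show that this contribution cancels between the two fits.

Section 2 gives the model, and Section 3 gives the estimator and the inequality. Section 4 states the assumptions and the panel results. Section 5 returns to the taxi data, and Section 6 concludes. All proofs are in the appendices.

## 2 Model

For $i=1,\dots,N$ and $t=1,\dots,T$, the outcome $y_{it}$ has density $\exp\{y\theta^0_{it}-\psi(\theta^0_{it})\}$ with respect to a fixed measure, where

$$\theta^0_{it}=x_t'b_i^0+f_t^{0\prime}\lambda_i^0 .$$

Here $x_t\in\mathbb R^p$ and $f_t^0\in\mathbb R^r$, with $r\ge1$. This is the model of Ando and Bai (2022) with one true group. The regressors are common to all units, as in their application. Write $\mu_{it}=\psi'(\theta_{it}^0)$. A *window* is any set $W$ of periods, not necessarily consecutive, and $\mu_i(W)=\sum_{t\in W}\mu_{it}$.

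**Example 1** The Gaussian model with unit variance has $\psi(\theta)=\theta^2/2$.

**Example 2** The logit model has $\psi(\theta)=\log(1+e^\theta)$. The binomial model with $n$ trials has $n$ times this function.

**Example 3** The Poisson model has $\psi(\theta)=e^\theta$.

We call a family *$n$-divisible* if $\psi/n$ is also the cumulant function of an exponential family. The binomial model with $n$ trials is $n$-divisible. The Gaussian and Poisson models are $n$-divisible for every $n$, that is, infinitely divisible.

## 3 Estimation

### 3.1 The two fits

For $S=1,2$, let $L_S$ be the maximum of $\sum_{i,t}\{y_{it}\theta_{it}-\psi(\theta_{it})\}$ over all indices

$$\theta_{it}=x_t'b_i+f_{t,g_i}'\lambda_i,\qquad g_i\in\{1,\dots,S\},\quad f_{t,s}\in\mathbb R^r,\quad |\theta_{it}|\le K .$$

The bound $K$ plays the role of a compact parameter space. The feasible index matrices form a compact set, so the maximum is attained. Normalizations of the factors do not affect it. Let $\hat g_i$ be the memberships at any maximizer for $S=2$, and let $\hat N_1,\hat N_2$ be the group sizes. We study these memberships and the gain per unit,

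$$\Gamma=(L_2-L_1)/N .$$

Up to a common constant, the information criterion of Ando and Bai (2022, equation (8)) is given by

$$NT\cdot \mathrm{IC}_S=-2L_S+r\sum_{s=1}^S(T+\hat N_s)\log\frac{T\hat N_s}{T+\hat N_s}, \tag{1}$$

where $\hat N_1=N$ when $S=1$.

### 3.2 The problem for one unit

Let $y\in\mathbb R^T$ have independent coordinates with natural parameters $\theta_t$ and means $\mu_t$. For $a,a_1,a_2\in\mathbb R^T$, define

$$\ell(a)=\sum_t\{a_ty_t-\psi(\theta_t+a_t)+\psi(\theta_t)\},\qquad v(a_1,a_2)=E\max\{\ell(a_1),\ell(a_2)\}.$$

Thus $v$ is the expected gain of a unit that picks the better of two wrong models after seeing its data. To bound it, put

$$d(q\|\alpha)=q\log\frac q\alpha+(1-q)\log\frac{1-q}{1-\alpha},\qquad \Phi(\alpha)=\log\alpha\cdot\log(1-\alpha).$$

The function $\Phi$ is strictly concave, with maximum $\Phi(1/2)=(\log2)^2$. Let $e_t$ be the $t$th unit vector, $y_W=\sum_{t\in W}y_t$ and $\mu(W)=\sum_{t\in W}\mu_t$.

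**Theorem 1: A one-bit inequality.** *Let $f$ take values in $[0,1]$ and have mean $\alpha\in(0,1)$.*

*(a) If $f$ is a symmetric function of i.i.d. random elements $\xi_1,\dots,\xi_n$, then*

$$\tau_n\,E\,d\big(E[f\mid\xi_1]\,\big\|\,\alpha\big)\le\Phi(\alpha).$$

*Here $\tau_1=1/2$, and $\tau_n>0$ solves $\tau_n^2=\tau_{n-1}(\tau_n+1)$. These numbers satisfy $n\ge\tau_n\ge n-\frac12-2\log\frac{n+2}3$.*

*(b) If $f=f(y)$, where $y$ has independent Poisson coordinates, and $q_t=Ef(y+e_t)$, then*

$$J:=\sum_t\mu_t\,d(q_t\|\alpha)\le\log\alpha\cdot\log(1-\alpha).$$

*Equality holds for $f=1\{y_W>0\}$, for every nonempty $W$.*

*(c) Consider any sequence of instances of (b), with arbitrary dimensions and means, along which $J\to(\log2)^2$. Then $\alpha\to1/2$. After replacing $f$ by $1-f$ where necessary, there are windows $W$ such that*

$$\mu(W)\to\log2,\qquad \sum_t\mu_t\big(q_t-\alpha-\tfrac12 1\{t\in W\}\big)^2\to0 .$$

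If $f$ is the probability that a binary output $Y$ equals one, the expectation in (a) is $I(\xi_1;Y)$. This gives the group testing bound in the introduction.

**Corollary 1: The ceiling for one unit.** *For all $T$, $\theta$, $a_1$ and $a_2$, we have $v(a_1,a_2)\le c$, where $c$ is as follows.*

| Family | $c$ |
|---|---|
| Any family, in particular logit | $\log 2\approx0.693$ |
| $n$-divisible | $(n/\tau_n)(\log2)^2$ |
| Infinitely divisible, in particular Poisson | $(\log 2)^2\approx0.480$ |
| Gaussian | $1/\pi\approx0.318$ |

The first and last rows are classical, and the middle two follow from Theorem 1. From now on, $c$ is the smallest entry that applies.

## 4 Asymptotic properties

### 4.1 Assumptions

The design is nonrandom and may change with $(N,T)$. Let $Z$ be the $T\times\bar p$ matrix with rows $(x_t',f_t^{0\prime})$, where $\bar p=p+r$.

**Assumption A: Outcomes**

The $y_{it}$ are independent. The function $\psi$ is finite on $\mathbb R$, and $\psi''>0$.

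**Assumption B: Regressors and factors**

The vectors $x_t,f_t^0,\lambda_i^0$ are uniformly bounded, and $|\theta^0_{it}|\le K_0$. The smallest eigenvalue of $Z'Z/T$ is bounded away from zero.

**Assumption C: Factor loadings**

For each $\delta>0$ there is $\omega(\delta)>0$ such that, for large $N$, every set $I$ of at least $\delta N$ units satisfies $N^{-1}\sum_{i\in I}\lambda_i^0\lambda_i^{0\prime}\succeq\omega(\delta)I_r$.

**Assumption D: Dimensions**

$T\to\infty$ and $N/T\to\infty$, while $p$, $r$ and $K\ge K_0+1$ are fixed.

The next assumption is used only to show that the ceilings are sharp. Put $m_*=\log2$ in the Poisson model and $m_*=1/2$ in the logit model.

**Assumption E: An extremal design**

The model is Gaussian, logit or Poisson, and $w_0'\lambda_i^0=1$ for all $i$ and some fixed $w_0$. In the logit and Poisson models, there are windows $W$ of bounded size with $N^{-1}\sum_i|\mu_i(W)-m_*|\to0$. In the logit model, $|W|=1$.

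**Remark 1** Assumption C says that the true model is not already a union of groups with fewer factors. It holds if $r=1$ and $\lambda_i^0=1$. It also holds almost surely for bounded i.i.d. loadings whose law gives no mass to proper subspaces. Assumption E requires a time effect and one window in which the units have about even odds of an event. It places no further restriction on the other periods.

### 4.2 Asymptotic results

The first result shows that the extra group always gains a constant per unit, and it gives the largest possible constant.

**Theorem 2: The gain from a second group.** *Suppose that Assumptions A–D hold.*

*(a) There is $c_0>0$ such that*

$$c_0-o_p(1)\le\Gamma\le c+o_p(1).$$

*Moreover, $N/\min(\hat N_1,\hat N_2)=O_p(1)$.*

*(b) Suppose that Assumption E also holds. For every $\epsilon>0$ and every sufficiently large fixed $K$, we have $P(|\Gamma-c|\le\epsilon)\to1$.*

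**Remark 2** Exceeding the Gaussian constant does not require homogeneous units. Take a Poisson panel with a time effect and a window of bounded size. Put $m_i=\mu_i(W)$ and $\bar m=N^{-1}\sum_im_i$. The proof shows that, for large $K$,

$$\Gamma\ge \bar m\log\frac{\bar m}{N^{-1}\sum_im_i(1-e^{-m_i})}-\epsilon-o_p(1). \tag{2}$$

If half the units have $m_i=\frac12\log2$ and half have $m_i=\frac32\log 2$, the first term is about $0.40$.

We now turn to the memberships. Say that the fitted partition *follows a window within $\eta$* if there is a window $W$, a single period in the logit model, with two properties:

1. $|\mu_i(W)-m_*|\le\eta$ for at least $(1-\eta)N$ units.
2. After relabeling the groups, $\hat g_i=1+1\{\sum_{t\in W}y_{it}>0\}$ for at least $(1-\eta)N$ units.

The means are bounded below, so such a window has bounded size.

**Theorem 3: The members of the second group.** *Consider the logit or Poisson model under Assumptions A–D, with $r=1$ and $\lambda_i^0=1$. For every $\eta\in(0,1)$ there is $\epsilon>0$, not depending on $K$, such that*

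$$\limsup P\big(\Gamma\ge c-\epsilon\text{, and the partition does not follow a window within }\eta\big)\le\eta .$$

*If Assumption E also holds and $K$ is sufficiently large, the partition therefore follows a window within $\eta$ with probability at least $1-\eta-o(1)$.*

In these designs the estimator sees a growing number of periods, but it classifies almost all units from a bounded number of them. The spurious group consists of the units that happened to be idle then.

### 4.3 Selecting the number of groups

**Theorem 4: The threshold for the information criterion.** *Suppose that Assumptions A–D hold and $N/(T\log T)\to\varrho\in[0,\infty]$.*

*(a) If $\varrho<r/(2c)$, then $P(\mathrm{IC}_1<\mathrm{IC}_2)\to1$. If $\varrho=\infty$, then $P(\mathrm{IC}_2<\mathrm{IC}_1)\to1$.*

*(b) If Assumption E holds, $\varrho>r/(2c)$ and $K$ is sufficiently large, then $P(\mathrm{IC}_2<\mathrm{IC}_1)\to1$.*

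*(c) If $c'>c$, then $P(\mathrm{IC}_1<\mathrm{IC}_2+2c'/T)\to1$ for every $\varrho$. If $c'<c$, Assumption E holds, $\varrho=\infty$ and $K$ is sufficiently large, this probability tends to zero.*

The worst-case thresholds for $N/(T\log T)$ are about $1.57r$ for Gaussian, $1.04r$ for Poisson and $0.72r$ for logit outcomes. Part (c) identifies $2c/T$ as the critical correction to the penalty. The rate conditions in Theorem 4 of Ando and Bai (2022) allow $N=o(T^2)$, so they include panels on both sides of the threshold.

## 5 Application

Ando and Bai (2022) model the occupied minutes of a taxi in each hour as binomial with 60 trials. Since $\tau_{60}>53.4$, the ceiling for this family is below $0.54$. Their January 2010 panel has $N=13341$ and $T=744$, so $N/(T\log T)\approx2.71$. With three factors per group, Theorem 4 excludes a spurious split when this ratio is below about $2.77$. The panel is thus of the size at which the effect can begin to matter. However, $N/T$ is only 18 and there are 168 regressors, so we draw no conclusion about whether the taxi groups are spurious.

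Theorem 3 does show that reshuffling can occur without any change in the population. Take two independent panels on the same units, each satisfying all the conditions of that theorem, including Assumption E and large $K$. For a fixed pair of windows with property 1, the $2\times2$ table of idle and active units has expected cells $N\{1/4+O(\eta)\}$. There are only polynomially many such pairs, so Hoeffding's inequality applies to all of them at once. With probability at least $1-2\eta-o(1)$, each of the four transitions between fitted groups therefore contains $N\{1/4+O(\eta)\}$ units.

## 6 Concluding remarks

Under Assumptions A–D, the gain from a spurious second group has a ceiling that depends only on the outcome distribution. The Poisson and logit ceilings exceed the Gaussian one. In the time-effect model they can be approached only by sorting the units on the absence of events in a few periods. This suggests a diagnostic: check whether a few periods predict the estimated memberships, and refit without them.

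The results concern global maximizers, one true group against two fitted groups, and common regressors. We have not determined the exact binomial ceiling, or the form of the split when the gain is well below the ceiling.

## Appendix A: The one-unit problem

Here coordinates are indexed by $j$, and $\beta=1-\alpha$. Set $\Phi(0)=\Phi(1)=0$ and

$$k(x)=x-\log(1+x),\qquad \kappa(x)=\frac{k(x)}{x^2}=\int_0^1\frac{s\,ds}{1+sx},$$

$$B(z\|\alpha)=d(z\|\alpha)+\Phi(z)-\Phi(\alpha)-\Phi'(\alpha)(z-\alpha).$$

### A.1 A pointwise inequality

**Lemma 1.** *Let $\alpha\in(0,1)$, $q,z\in[0,1]$ and $x=(q-\alpha)(z-\alpha)/(\alpha\beta)$.*

*(i) $\Phi$ is strictly concave, and $0\le B(z\|\alpha)\le d(z\|\alpha)$.*

*(ii) The function*

$$e(q,z,\alpha)=\frac{k(x)-d(q\|\alpha)B(z\|\alpha)/\Phi(\alpha)}{(q-\alpha)^2(z-\alpha)^2}$$

*extends continuously to a map from $[0,1]^2\times(0,1)$ into $[0,\infty]$. It vanishes only when $q=z\in\{0,1\}$.*

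*(iii) For $q,z,s\in(0,1)$,*

$$d(s\|z)\ge d(q\|\alpha)+(s-q)\log\frac{q\beta}{\alpha(1-q)}-\log(1+x).$$

*Proof.* (i) We have

$$\Phi''(z)=-\frac{\log(1-z)}{z^2}-\frac{\log z}{(1-z)^2}-\frac2{z(1-z)} .$$

This is negative, by $-\log z<(1-z)/z$ and its mirror image. Write $B(z)=B(z\|\alpha)$. Then $B(\alpha)=B'(\alpha)=0$ and

$$B''(z)=\frac1{z(1-z)}+\Phi''(z)=\kappa(-z)+\kappa(z-1)>0 .$$

(ii) *Step 1: the case $q=1$.* Let

$$g(z)=(-\log\beta)\,k(z/\alpha-1)-B(z).$$

Then $g(\alpha)=g'(\alpha)=0$. Also $B(1)=(-\log\beta)(\beta/\alpha+\log\alpha)$, so $g(1)=0$. Next,

$$z^2g''(z)=-\log\beta-k(-z)-\int_0^1\frac{sz^2}{1-s+sz}\,ds .$$

The right side is strictly decreasing, from $-\log\beta>0$ to $-\infty$. So $g$ is strictly convex up to some $z_*$ and strictly concave afterwards. If $\alpha\ge z_*$, then $g(1)<0$, which is false. Hence $\alpha<z_*$ and $g''(\alpha)>0$. Convexity on $(0,z_*]$ and concavity on $[z_*,1]$ now give $g>0$ on $[0,1)\setminus\{\alpha\}$.

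*Step 2: general $q$.* Fix $z\ne\alpha$, let $\gamma=(z-\alpha)/(\alpha\beta)$, and put

$$h(q)=\Phi(\alpha)\,k(\gamma(q-\alpha))-B(z)\,d(q\|\alpha).$$

Then $h(\alpha)=h'(\alpha)=0$, and $h(1)=(-\log\alpha)g(z)\ge0$ with equality only if $z=1$. By the symmetry $(\alpha,q,z)\mapsto(\beta,1-q,1-z)$, also $h(0)\ge0$, with equality only if $z=0$.

On $(0,1)$, $h''$ has the sign of the strictly concave quadratic

$$\Phi(\alpha)\gamma^2q(1-q)-B(z)\{1+\gamma(q-\alpha)\}^2 .$$

So $I=\{h''>0\}$ is an interval. If $\alpha\notin I$, then $h$ is strictly concave on one whole side of $\alpha$, and hence negative at that endpoint. This is impossible, so $h''(\alpha)>0$. Convexity gives $h>0$ on $\bar I\setminus\{\alpha\}$. Concavity and the endpoint values give $h>0$ on the rest of $(0,1)$.

*Step 3: the extension.* The ratios $\bar d(q)=d(q\|\alpha)/(q-\alpha)^2$ and $\bar B(z)=B(z)/(z-\alpha)^2$ extend continuously, and

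$$e=\kappa(x)/(\alpha\beta)^2-\bar d(q)\bar B(z)/\Phi(\alpha).$$

Step 2 gives the claim for $z\ne\alpha$. For $z=\alpha$, note that

$$\bar d(q)=\int_0^1\frac{1-s}{w_s(1-w_s)}\,ds,\qquad w_s=\alpha+s(q-\alpha),$$

is strictly convex in $q$. Thus $e(\cdot,\alpha,\alpha)$ is smallest at an endpoint. Its value at $q=1$ is $g''(\alpha)/\{2\beta^2(-\log\beta)\}>0$, and the case $q=0$ is symmetric.

(iii) The first two terms on the right, minus $d(s\|z)$, equal

$$s\log\frac{qz}{\alpha s}+(1-s)\log\frac{(1-q)(1-z)}{\beta(1-s)} .$$

By Jensen's inequality, this is at most $\log\{qz/\alpha+(1-q)(1-z)/\beta\}=\log(1+x)$. ∎

### A.2 Proof of Theorem 1(a)

Let $H$ be the binary entropy. For $n=1$, we have $Ed(f\|\alpha)\le H(\alpha)\le2\Phi(\alpha)$, because $\alpha\le-\log\beta$ and $\beta\le-\log\alpha$.

Let $n\ge2$. By continuity we may assume that $f$ is bounded away from 0 and 1. Put

$$q=E[f\mid\xi_1],\quad z=E[f\mid\xi_2],\quad s=E[f\mid\xi_1,\xi_2],\quad G=Ed(q\|\alpha),\quad \mathsf B=EB(z\|\alpha).$$

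Assume $G>0$, and write $\Phi=\Phi(\alpha)$. The variables $q$ and $z$ are i.i.d., so $Ex=0$. Also $E[s\mid\xi_1]=q$. Taking expectations in Lemma 1(iii) and using Lemma 1(ii),

$$Ed(s\|z)\ge G+Ek(x)\ge G+G\mathsf B/\Phi .$$

Given $\xi_2$, $f$ is a symmetric function of the other $n-1$ variables, with mean $z$. The induction hypothesis gives

$$\tau_{n-1}Ed(s\|z)\le E\Phi(z)=\Phi-G+\mathsf B .$$

Combine the two displays and put $\zeta=\Phi/G$. Since $\mathsf B\le G$,

$$\zeta\ge\tau_{n-1}+\frac{\Phi}{\Phi+\mathsf B}\ge\tau_{n-1}+\frac\zeta{\zeta+1}.$$

Thus $\zeta^2/(\zeta+1)\ge\tau_{n-1}$, which means $\zeta\ge\tau_n$.

Finally, $\tau_n=\tau_{n-1}+1-1/(\tau_n+1)$ and $\tau_2=1$. Hence $n/2\le\tau_n\le n$, and

$$\tau_n\ge n-\tfrac12-\sum_{j=2}^n\frac2{j+2}\ge n-\tfrac12-2\log\frac{n+2}3 .\qquad∎$$

### A.3 Proofs of Corollary 1 and Theorem 1(b)

Let $f=f(y)$ take values in $[0,1]$ and have mean $\alpha\in(0,1)$. Put $f_2=f$, $f_1=1-f$ and $\alpha_s=Ef_s$.

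In an $n$-divisible family, we may write $y=\xi_1+\dots+\xi_n$ with i.i.d. summands. Then $\ell(a_s)=\sum_lh_s(\xi_l)$, where $h_s$ is a log-likelihood ratio for one summand, so $Ee^{h_s(\xi_1)}=1$. With $q=E[f\mid\xi_1]$, Gibbs' inequality gives $E[qh_2]\le E[q\log(q/\alpha)]$, and likewise for $1-q$. Therefore

$$\sum_sE[f_s\ell(a_s)]\le n\,Ed(q\|\alpha)\le\frac n{\tau_n}\Phi(\alpha). \tag{3}$$

Every family is 1-divisible, and for $n=1$ the middle term is at most $H(\alpha)\le\log2$.

Take $f=1\{\ell(a_2)>\ell(a_1)\}$, so that the left side of (3) is $v$. If this $f$ is almost surely constant, then $v\le0$. This proves the first two rows of Corollary 1, and $n\to\infty$ gives the third. In the Gaussian case, with $u=\|a_1-a_2\|$,

$$v=\frac u{\sqrt{2\pi}}-\frac{\|a_1\|^2+\|a_2\|^2}4\le\frac u{\sqrt{2\pi}}-\frac{u^2}8\le\frac1\pi .$$

Now take the Poisson or logit model. Let $\mathrm{KL}(\nu,\nu')$ be the divergence between the distributions with means $\nu$ and $\nu'$, and let $\nu_{sj}=E[f_sy_j]/\alpha_s$. Direct calculation gives

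$$\sum_sE[f_s\ell(a_s)]=J(f)-\sum_{s,j}\alpha_s\,\mathrm{KL}\big(\nu_{sj},\psi'(\theta_j+a_{sj})\big), \tag{4}$$

where $J(f)=\sum_{s,j}\alpha_s\mathrm{KL}(\nu_{sj},\mu_j)$. So $J(f)$ is the supremum of the left side over $a_1,a_2$.

In the Poisson model, $E[y_jf(y)]=\mu_jq_j$, which gives $J(f)=\sum_j\mu_jd(q_j\|\alpha)$. Letting $n\to\infty$ in (3) proves the inequality in Theorem 1(b). For $f=1\{y_W>0\}$, we have $q_j=1$ on $W$, $q_j=\alpha$ elsewhere, and $\mu(W)=-\log\beta$. This gives equality. ∎

### A.4 Proof of Theorem 1(c)

We use semigroup interpolation, in the manner of Bakry and Ledoux (1996) for the Gaussian case. By continuity we may assume that each $f$ in the sequence is bounded away from 0 and 1. Part (b) gives $\alpha\to1/2$ and $\delta:=\Phi(\alpha)-J\to0$.

*Step 1: a remainder term.* Let $\eta_t$ have independent Poisson coordinates with means $t\mu_j$, and let $u_t(y)=Ef(y+\eta_t)$. Then $\partial_tu=\mathcal Lu$, where

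$$\mathcal Lh(y)=\sum_j\mu_j\{h(y+e_j)-h(y)\}.$$

At a point $(t,y)$, put $\tilde\alpha=u_t(y)$, $\tilde q_j=u_t(y+e_j)$ and $\tilde D_j=\tilde q_j-\tilde\alpha$. Define

$$G=\sum_j\mu_jd(\tilde q_j\|\tilde\alpha),\qquad \mathsf B=\sum_j\mu_jB(\tilde q_j\|\tilde\alpha),\qquad \mathsf D=\sum_{j,l}\mu_j\mu_l\tilde D_j^2\tilde D_l^2\,e(\tilde q_j,\tilde q_l,\tilde\alpha).$$

With $s_{jl}=u_t(y+e_j+e_l)$ and $x_{jl}=\tilde D_j\tilde D_l/\{\tilde\alpha(1-\tilde\alpha)\}$, the chain rule gives

$$(\mathcal L-\partial_t)G=\sum_{j,l}\mu_j\mu_l\Big\{d(s_{jl}\|\tilde q_l)-d(\tilde q_j\|\tilde\alpha)-(s_{jl}-\tilde q_j)\log\frac{\tilde q_j(1-\tilde\alpha)}{\tilde\alpha(1-\tilde q_j)}+x_{jl}\Big\}.$$

By Lemma 1(iii), this is at least $\sum\mu_j\mu_lk(x_{jl})=G\mathsf B/\Phi(u)+\mathsf D$. Also $(\partial_t-\mathcal L)\Phi(u)=G-\mathsf B$.

Let $Y=\Phi(u)-tG$. Part (b), applied with means $t\mu_j$, shows that $Y\ge0$. Hence $t\mathsf B\le tG\le\Phi(u)$, and

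$$(\partial_t-\mathcal L)(tY)\ge Y\{1-t\mathsf B/\Phi(u)\}+t^2\mathsf D\ge t^2\mathsf D .$$

All these functions are bounded. Integrating the derivative of $E[tY_t(\eta_{1-t})]$ over $[0,1]$ gives

$$\delta=Y_1(0)\ge\int_0^1t^2\,E\,\mathsf D_t(\eta_{1-t})\,dt . \tag{5}$$

*Step 2: continuity at $t=1$.* Write $D_j=q_j-\alpha$ and $\|D\|_\mu^2=\sum_j\mu_jD_j^2$. Expand $f$ in products of Charlier polynomials, and let $w_n$ be the squared norm of its degree-$n$ part. Then $\sum_{n\ge1}w_n=\operatorname{Var}f\le1/4$.

The monic Charlier polynomials $C_n$ have squared norm $n!\mu^n$, satisfy $C_n(y+1)-C_n(y)=nC_{n-1}(y)$, and are martingales along the Poisson process. So, at the point $(1-\sigma,\eta_\sigma)$ with $\sigma\le1/2$,

$$E(\tilde\alpha-\alpha)^2=\sum_{n\ge1}\sigma^nw_n\le\frac\sigma4,\qquad E\|\tilde D-D\|_\mu^2=\sum_{n\ge2}n\sigma^{n-1}w_n\le\frac\sigma2 .$$

Choose $\sigma_0\to0$ with $\delta/\sigma_0\to0$, and average over $\sigma\in[0,\sigma_0]$. By (5), there is a sequence of points $(t,y)$ at which

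$$\mathsf D\to0,\qquad\tilde\alpha\to1/2,\qquad\|\tilde D-D\|_\mu\to0 .$$

*Step 3: concentration.* Since $2(q-\alpha)^2\le d(q\|\alpha)\le(q-\alpha)^2/(\alpha\beta)$, the norm $\|D\|_\mu$ is bounded away from zero and infinity. So is the total mass of the measure $\pi$ on $[0,1]$ that puts mass $\mu_j\tilde D_j^2$ at $\tilde q_j$ for each $j$.

We have $\iint e\,d\pi\,d\pi=\mathsf D\to0$. By Lemma 1(ii), every weak limit of $\pi$ is a point mass at 0 or at 1. Replacing $f$ by $1-f$ where necessary, we may assume that it is at 1.

Let $W=\{j:\tilde q_j>3/4\}$. Then $\sum_{j\notin W}\mu_j\tilde D_j^2\to0$. On $W$ we eventually have $\tilde D_j\ge1/5$. Hence $\mu(W)$ is bounded, and

$$\sum_{j\in W}\mu_j(1-\tilde q_j)^2\le25\int(1-q)^2\,d\pi\to0 .$$

It follows that $\|D-\frac121_W\|_\mu\to0$. The coordinates outside $W$ therefore contribute $o(1)$ to $J$. By uniform continuity of $d$, those in $W$ contribute $\mu(W)\log2+o(1)$. Thus $\mu(W)\to\log2$. ∎

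### A.5 Nearly optimal pairs

**Lemma 2.** *Take the Poisson or logit model with $|\theta_j|\le K_0$. For each $\zeta>0$ there is $\epsilon_0>0$, depending only on $\zeta$ and $K_0$, with the following property. If $v(a_1,a_2)\ge c-\epsilon_0$, then, possibly after exchanging $a_1$ and $a_2$, there is a window $W$ such that:*

1. *$|\mu(W)-m_*|\le\zeta$, and $|W|=1$ in the logit model;*
2. *$\|a_s1_{W^c}\|\le\zeta$ for $s=1,2$;*
3. *on $W$, $a_{1j}\le-1/\zeta$, while $|a_{2j}-\log2|\le\zeta$ in the Poisson model and $a_{2j}\ge1/\zeta$ in the logit model.*

*Proof.* It suffices to treat a sequence with $v\to c$. Let $f=1\{\ell(a_2)>\ell(a_1)\}$. By (3) and (4), $J(f)\to c$, $\alpha\to1/2$, and the last sum in (4) tends to zero. In both models $\mathrm{KL}(\nu,\nu')\ge(\sqrt\nu-\sqrt{\nu'})^2$, so

$$\sum_{s,j}\Big(\sqrt{\nu_{sj}}-\sqrt{\psi'(\theta_j+a_{sj})}\Big)^2\to0 .$$

The function $\sqrt{\psi'}$ has a positive derivative, and the $\theta_j$ are bounded. It therefore suffices to find $W$ satisfying statement 1 in the limit, with $\sum_{j\notin W}(\nu_{sj}-\mu_j)^2\to0$ and the following limits on $W$. We need $\nu_{1j}\to0$, together with $\nu_{2j}-2\mu_j\to0$ in the Poisson model and $\nu_{2j}\to1$ in the logit model.

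In the Poisson model, $\nu_{2j}=\mu_j(1+D_j/\alpha)$ and $\nu_{1j}=\mu_j(1-D_j/\beta)$. The claims follow from Theorem 1(c), since the means are bounded above and below.

In the logit model, put $q_j(y)=E[f\mid y_j=y]$. By symmetry of mutual information, $J(f)=\sum_jEd(q_j(y_j)\|\alpha)$. Let $\pi$ put mass $P(y_j=y)\{q_j(y)-\alpha\}^2$ at $q_j(y)$, for each $j$ and $y\in\{0,1\}$. Then $J(f)=\int\bar d\,d\pi$, and Bessel's inequality bounds the total mass by $1/4$.

At $\alpha=1/2$, strict convexity gives $\bar d\le4\log2$, with equality only at 0 and 1. Since $J(f)\to\log2$, the total mass tends to $1/4$, and the mass outside any neighborhood of $\{0,1\}$ tends to zero.

The two masses belonging to coordinate $j$ have ratio $\mu_j/(1-\mu_j)$, which is bounded above and below. So for some $j$, both $q_j(0)$ and $q_j(1)$ approach $\{0,1\}$. Their weighted mean is $\alpha$, so they approach opposite ends and $\mu_j\to1/2$. Take $W=\{j\}$, and exchange labels so that $q_j(1)\to1$. Then $\nu_{1j}\to0$ and $\nu_{2j}\to1$.

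This coordinate carries mass tending to $1/4$, so the others carry mass tending to zero. Hence $\sum_{l\ne j}\operatorname{Cov}(f,y_l)^2\to0$. Since $\nu_{sl}-\mu_l=\pm\operatorname{Cov}(f,y_l)/\alpha_s$, the proof is complete. ∎

## Appendix B: The panel

Let $\ell_i$ and $v_i$ be the functions of Section 3.2 for unit $i$, and let $L_0$ be the log-likelihood at the truth. Let $\varepsilon_i=(y_{it}-\mu_{it})_t$ be the columns of the $T\times N$ matrix $\mathcal E$. Write $\ell_i(u)=\varepsilon_i'u-\Delta_i(u)$, where $\Delta_i\ge0$ is nonrandom. Unmarked norms are Euclidean or Frobenius. Unless stated otherwise, constants $C$ may depend on $K$ and on the fixed numbers $M,\delta,R$ introduced below.

### B.1 Preliminaries

Put $\Omega_i=\operatorname{diag}\{\psi''(\theta_{it}^0)\}$ and

$$P_i=Z(Z'\Omega_iZ)^{-1}Z'\Omega_i,\qquad Q_i=\tfrac12\varepsilon_i'Z(Z'\Omega_iZ)^{-1}Z'\varepsilon_i .$$

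Then $EQ_i=\bar p/2$ and $EQ_i^2\le C$, so $N^{-1}\sum_iQ_i=\bar p/2+o_p(1)$. By Assumption B, every $w\in\operatorname{span}Z$ satisfies $\|w\|_\infty\le C\|w\|/\sqrt T$.

For vectors with bounded entries, Taylor's theorem gives

$$\big|\Delta_i(a+u)-\Delta_i(a)-a'\Omega_iu-\tfrac12u'\Omega_iu\big|\le C\|u\|_\infty(\|a\|^2+\|u\|^2).$$

Suppose that $\|a\|\le C$, $\|\rho\|\le CT^{-2/5}$, and $w\in\operatorname{span}Z$ with $\|w\|\le CT^{1/10}$. Then, uniformly in $i$,

$$\ell_i(a+w+\rho)=\ell_i(a)+\{\varepsilon_i'w-\tfrac12w'\Omega_iw\}-a'\Omega_iw+\varepsilon_i'\rho+O(T^{-1/5}). \tag{6}$$

The maximum of the term in braces over $\operatorname{span}Z$ is $Q_i$.

**Lemma 3.** *We have $E\|\mathcal E\|_{\rm op}\le C_0\sqrt N$, where $C_0$ depends only on $\psi$ and $K_0$. If $\mathcal E_I$ denotes the columns in $I$, then*

$$\lim_{\delta\to0}\limsup N^{-1/2}E\max_{|I|\le\delta N}\|\mathcal E_I\|_{\rm op}=0 .$$

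*Proof.* Latała (2005) showed that a matrix $U$ with independent centered entries satisfies

$$E\|U\|_{\rm op}\le C\Big\{\max_i\Big(\sum_tEU_{ti}^2\Big)^{1/2}+\max_t\Big(\sum_iEU_{ti}^2\Big)^{1/2}+\Big(\sum_{i,t}EU_{ti}^4\Big)^{1/4}\Big\},$$

with $C$ absolute. This gives the first claim.

For the second, truncate the errors at level $M$ and center both parts. By the same bound, the unbounded part has expected norm at most $\sqrt N$ times a quantity that tends to zero as $M\to\infty$. For the bounded part and a fixed $I$, the norm exceeds $CM(\sqrt T+\sqrt{|I|}+u)$ with probability at most $2e^{-u^2}$, again with $C$ absolute (Vershynin (2018), Theorem 4.4.5). Take a union bound over at most $(e/\delta)^{\delta N}$ sets. Let $\delta\to0$, and then $M\to\infty$. ∎

For a $T\times r$ matrix $A$, define $a_i(A)=(I-P_i)A\lambda_i^0$. This vector is $\Omega_i$-orthogonal to $\operatorname{span}Z$. If $\|A\|\le R$, then $\|a_i(A)\|\le C$ and $|\varepsilon_i'a_i(A)|\le C(\|A'\varepsilon_i\|+\sqrt{Q_i})$. Consequently,

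$$\sup_{\|A\|\le R}\sum_i\ell_i(a_i(A))^2\le C\Big(\|\mathcal E\|_{\rm op}^2+\sum_iQ_i+N\Big)=O_p(N). \tag{7}$$

**Lemma 4.** *For fixed $R$,*

$$\sup_{\|A_1\|,\|A_2\|\le R}\Big|\frac1N\sum_i\Big\{\max_s\ell_i(a_i(A_s))-v_i\big(a_i(A_1),a_i(A_2)\big)\Big\}\Big|=O_p\big(\sqrt{T/N}\big).$$

*Proof.* Symmetrize with independent signs $\sigma_i$. Write $\max(x,y)=(x+y+|x-y|)/2$ and apply the contraction principle. It then suffices to show that $E\sup_A|\sum_i\sigma_i\ell_i(a_i(A))|\le C\sqrt{NT}$.

The linear part is at most $R\,E\|\sum_i\sigma_i(I-P_i)'\varepsilon_i\lambda_i^{0\prime}\|\le C\sqrt{NT}$.

On the relevant ball, $\Delta_i$ is $C$-Lipschitz and $\Delta_i(0)=0$. Maurer's (2016) vector contraction inequality states that, for $C$-Lipschitz functions $\phi_i$ and vectors $\boldsymbol\sigma_i$ of independent signs,

$$E\sup_A\sum_i\sigma_i\phi_i(a_i(A))\le\sqrt2\,C\,E\sup_A\sum_i\boldsymbol\sigma_i'a_i(A).$$

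The right side is at most $C\sqrt{NT}$, by the same calculation as for the linear part. Apply this with $\phi_i=\pm\Delta_i$. ∎

### B.2 Removing the incidental parameters

**Lemma 5.** *Let $A_1,A_2$ be nonrandom $T\times r$ matrices with bounded entries and a bounded number of nonzero rows. Suppose that $|\theta^0_{it}+(A_s\lambda_i^0)_t|\le K-\frac12$ for all $i,t,s$. Then*

$$\frac{L_2-L_0}N\ge\frac{\bar p}2+\frac1N\sum_iv_i(A_1\lambda_i^0,A_2\lambda_i^0)-o_p(1),\qquad \frac{L_1-L_0}N\ge\frac{\bar p}2-o_p(1).$$

*Proof.* Use the factors $F^0+A_s$, where $F^0$ has rows $f_t^{0\prime}$. Assign unit $i$ to the group $s$ that maximizes $\ell_i(A_s\lambda_i^0)$. Add to $(b_i^0,\lambda_i^0)$ the vector

$$h_i=(Z'\Omega_iZ)^{-1}Z'\varepsilon_i\,1\{Q_i\le T^{1/5}\},$$

whose norm is at most $CT^{-2/5}$. The index changes by $a+w+\rho$, where $a=A_s\lambda_i^0$, $w=Zh_i$, and $\rho$ is $A_s$ times the loading part of $h_i$. For large $T$, this choice is feasible.

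In (6), the braces equal $Q_i1\{Q_i\le T^{1/5}\}$, whose mean is $\bar p/2-o(1)$. Since $A_s$ has boundedly many nonzero rows, $a'\Omega_iw=O(T^{-2/5})$ and $E|\varepsilon_i'\rho|=O(T^{-2/5})$. Sum over $i$ and apply Chebyshev's inequality. Taking $A_1=A_2=0$ gives the bound for $L_1$. ∎

**Lemma 6.** *Let $S\in\{1,2\}$, with fitted memberships $\hat g_i$. For every $\epsilon>0$ there is $R$ such that, for large $N$ and with probability at least $1-\epsilon$, there are matrices $A_s$ with $\|A_s\|\le R$ and*

$$\frac{L_S-L_0}N\le\frac{\bar p}2+\frac1N\sum_i\ell_i\big(a_i(A_{\hat g_i})\big)+\epsilon .$$

*Proof.* Let $u_i$ be the fitted index vector of unit $i$ minus the true one, and let $U$ have columns $u_i$. Its rank is at most $\bar p+2r$. On the feasible set, $\Delta_i(u_i)\ge\|u_i\|^2/C$. Since $L_S\ge L_0$,

$$\|U\|^2/C\le\sum_i\varepsilon_i'u_i\le\sqrt{\bar p+2r}\,\|\mathcal E\|_{\rm op}\|U\| .$$

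By Lemma 3, we can choose $M$ so that $\|U\|\le M\sqrt N$ with probability at least $1-\epsilon/3$. For any set $I$, we also have $\sum_{i\in I}\ell_i(u_i)\le\sqrt{\bar p+2r}\,\|\mathcal E_I\|_{\rm op}\|U\|$. We can therefore choose $\delta<1/2$ so that, outside a further event of probability $\epsilon/3$,

$$\sum_{i\in I}\ell_i(u_i)\le\epsilon N/2\qquad\text{whenever }|I|\le2\delta N. \tag{8}$$

If a group has fewer than $\delta N$ members, call it small and set $A_s=0$. There is at most one such group.

For any other group, write its fitted factor matrix as $XV+F^0\Xi+\hat A$, where $X$ has rows $x_t'$ and $Z'\hat A=0$. For a member $i$, put $\phi_i=\Xi\hat\lambda_i-\lambda_i^0$. Then $u_i$ is the sum of $\hat A\hat\lambda_i$ and a vector in $\operatorname{span}Z$ whose coefficient on $F^0$ is $\phi_i$. By Assumption B,

$$\|\phi_i\|\le C\|u_i\|/\sqrt T,\qquad\|\hat A\hat\lambda_i\|\le\|u_i\| .$$

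Thus $\sum\|\phi_i\|^2\le CN/T$, where sums run over the group. By Assumption C, for large $N$,

$$\sum(\Xi\hat\lambda_i)(\Xi\hat\lambda_i)'\succeq\tfrac13N\omega(\delta)I_r .$$

So $\Xi$ is invertible. Put $A_s=\hat A\Xi^{-1}$. Then

$$\tfrac13N\omega(\delta)\|A_s\|^2\le\sum\|\hat A\hat\lambda_i\|^2\le M^2N,$$

which defines $R$. Moreover, $u_i=a_i(A_s)+w_i+A_s\phi_i$ for some $w_i\in\operatorname{span}Z$.

Call a unit bad if it is in the small group or $\|u_i\|>T^{1/10}$. At most $M^2NT^{-1/5}$ units are of the second kind, so (8) applies to the set of bad units. For every other unit, (6) applies with $a_i(A_s)'\Omega_iw_i=0$, and gives

$$\ell_i(u_i)\le\ell_i(a_i(A_s))+Q_i+CT^{-2/5}\|A_s'\varepsilon_i\|+O(T^{-1/5}).$$

The third terms sum to at most $CT^{-2/5}\sqrt N\|\mathcal E\|_{\rm op}=o_p(N)$.

It remains to add back the terms $\ell_i(a_i(A_{\hat g_i}))$ of the bad units. These vanish in the small group. For the remaining $o(N)$ bad units, their absolute values sum to $o_p(N)$, by (7) and the Cauchy–Schwarz inequality. Since $Q_i\ge0$ and $N^{-1}\sum_iQ_i=\bar p/2+o_p(1)$, the lemma follows. ∎

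### B.3 Proof of Theorem 2

Since $E\ell_i(a)\le0$, Lemma 4 with $A_1=A_2$ gives

$$\sup_{\|A\|\le R}N^{-1}\sum_i\ell_i(a_i(A))\le o_p(1). \tag{9}$$

Lemmas 5 and 6 then give

$$(L_1-L_0)/N=\bar p/2+o_p(1). \tag{10}$$

The upper bound on $\Gamma$ follows from (10), Lemmas 4 and 6, and Corollary 1.

For the lower bound, let $A_1=-A_2$ have the single nonzero entry $\gamma>0$, in position $(1,1)$. Then

$$v_i\ge\gamma|\lambda^0_{i1}|\,E|\varepsilon_{i1}|-C\gamma^2 .$$

Both $E|\varepsilon_{i1}|$ and $N^{-1}\sum_i|\lambda_{i1}^0|$ are bounded away from zero. For small $\gamma$, Lemma 5 and (10) give $\Gamma\ge c_0-o_p(1)$.

For the group sizes, apply Lemma 6 with any $\epsilon\le c_0/2$, and move every unit to the larger group. By (7), (9) and (10), on the event of that lemma,

$$c_0-o_p(1)\le\Gamma\le\epsilon+o_p(1)+O_p(1)\sqrt{\min(\hat N_1,\hat N_2)/N}.$$

As $\epsilon$ is arbitrary, this proves (a).

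For (b), apply Lemma 5 and (10) with $A_s=\gamma_s1_Ww_0'$, so that $A_s\lambda_i^0=\gamma_s1_W$.

*Gaussian.* Take one period and $\gamma_2=-\gamma_1=\sqrt{2/\pi}$. Then $v_i=1/\pi$.

*Logit.* Take $W=\{t\}$ and $\gamma_2=-\gamma_1=M$, and classify by $y_{it}$. Then $v_i\ge H(\mu_{it})-e^{K_0-M}$. The average of $H(\mu_{it})$ tends to $\log2$.

*Poisson.* Take $\gamma_1=-M$ and $\gamma_2=\gamma$, and choose group 1 when there is no event in $W$. With $m_i=\mu_i(W)$,

$$v_i\ge m_ie^{-m_i}(1-e^{-M})+\gamma m_i-(e^\gamma-1)m_i(1-e^{-m_i}).$$

Averaging, optimizing over $\gamma$ and taking $M$ large gives (2). Under Assumption E, the first term of (2) tends to $(\log2)^2$.

In each case, the choice is feasible for all sufficiently large $K$. ∎

### B.4 Proof of Theorem 3

Let $\zeta>0$ be small, take $\epsilon_0\le1$ from Lemma 2, and put $\epsilon=\zeta\epsilon_0/3$. Write $a_{is}=a_i(A_s)$ for the matrices in Lemma 6. By that lemma, Lemma 4 and (10), the following holds outside an event of probability at most $\epsilon+o(1)$. If $\Gamma\ge c-\epsilon$, then

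$$c-2\epsilon\le\frac1N\sum_i\ell_i(a_{i\hat g_i})\le\frac1N\sum_i\max_s\ell_i(a_{is})\le\frac1N\sum_iv_i(a_{i1},a_{i2})+\epsilon\le c+\epsilon . \tag{11}$$

Call unit $i$ regular if $v_i(a_{i1},a_{i2})\ge c-\epsilon_0$. Since $v_i\le c$ for every unit, (11) shows that at most $\zeta N$ units are not regular.

Lemma 2 assigns a window and a labeling to each regular unit. Because $r=1$ and $\lambda_i^0=1$, we have $\|a_{is}-A_s\|_\infty\le C/\sqrt T$. By statements 2 and 3 of Lemma 2, all regular units therefore have the same window $W$ and the same labeling when $T$ is large.

For a regular unit, split $\ell_i(a_{i2})-\ell_i(a_{i1})$ into three parts.

1. The first part is the contribution of $W$. For small $\zeta$, it is at most $-1$ if the unit has no event in $W$, and at least $1$ otherwise. Indeed, in the Poisson model it equals
$$\sum_{t\in W}\{y_{it}(a_{i2t}-a_{i1t})-\mu_{it}(e^{a_{i2t}}-e^{a_{i1t}})\},$$
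and the subtracted sum is close to $2\log2$. In the logit model it tends to $\mp\infty$ as $\zeta\to0$.

2. The second part is the nonrandom contribution of $W^c$. It is $O(\zeta^2)$, with a constant depending only on $K_0$, so its absolute value is at most $1/4$.

3. The third part is $\varepsilon_i'z_i$, where $z_i=(a_{i2}-a_{i1})1_{W^c}$ has norm at most $2\zeta$. All the $z_i$ lie in one subspace of dimension at most $\bar p+1$, spanned by the restrictions to $W^c$ of $A_2-A_1$ and the columns of $Z$. Hence the sum of $(\varepsilon_i'z_i)^2$ over regular units is at most $4\zeta^2(\bar p+1)\|\mathcal E\|_{\rm op}^2$.

Thus the third part exceeds $1/4$ in absolute value for at most $64\zeta^2(\bar p+1)\|\mathcal E\|^2_{\rm op}$ regular units. For each remaining regular unit, the window rule selects the better group by a margin of at least $1/2$. By (11), the fitted memberships lose at most $3\epsilon N\le\zeta N$ in total. So at most $2\zeta N$ of these units violate the rule.

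By Lemma 3, $\|\mathcal E\|^2_{\rm op}\le N/\zeta$ with probability at least $1-C_0\sqrt\zeta$. On this event, the fraction of units violating the rule is at most $\{3+64(\bar p+1)\}\zeta$. Taking $\zeta$ small in terms of $\eta$, $\bar p$ and $C_0$ proves the first claim. The second follows from Theorem 2(b). ∎

### B.5 Proof of Theorem 4

If $n/T\to\infty$, then

$$(T+n)\log\frac{Tn}{T+n}=(T+n)\log T-T\{1+o(1)\}.$$

By Theorem 2(a), this applies in probability to $n=\hat N_1$ and $n=\hat N_2$, as well as to $n=N$. Substituting in (1),

$$NT(\mathrm{IC}_2-\mathrm{IC}_1)=-2N\Gamma+rT\log T\,\{1+o_p(1)\}.$$

All three parts now follow from the bounds on $\Gamma$ in Theorem 2. ∎
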